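# Breakdown Point and Efficiency of the Bootstrap Metropolis–Hastings Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The bootstrap Metropolis–Hastings (BMH) algorithm judges each proposal on $k$ fresh bootstrap samples of size $m$ from $n$ observations. It is designed to imitate a tempered posterior, which one outlier can move arbitrarily far. We show that the algorithm is robust although its target is not. We work in fixed dimension, with a flat prior and random-walk proposals of scale $m^{-1/2}$. In the normal location model, BMH withstands arbitrary outliers if fewer than half of its iterations draw one, and it can be broken if more than half do. Under sampling with replacement, its breakdown point is therefore $1-2^{-1/(mk)}$, that of the Hodges–Lehmann estimator of order $mk$. When $m\to\infty$ and $mk=o(n)$, the same threshold holds for least squares, and stability below it holds for a class of smooth models with convex risk that includes logistic regression. In this class the score needs only a finite variance. If $mk^2=o(n)$, then, up to a deterministic bias, the stationary mean has the first-order expansion of the maximum likelihood estimator. It also has Gaussian tails with the optimal constant, down to probabilities $e^{-t}$ with $t=o(n/(mk^2))$. If moreover $k\to\infty$ and the bias is $o(n^{-1/2})$, as for least squares with symmetric errors, rescaled BMH draws approach the posterior of the *uncorrupted* data in total variation, despite $o(\sqrt{n/m}/k)$ adversarial outliers.

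**Keywords:** Big Data; Bootstrap; Breakdown Point; Metropolis–Hastings; Robust Bayesian Inference; $U$-Statistics

## 1 Introduction

Very large datasets pose two problems for Bayesian analysis. They are too large to be read at every iteration of a Markov chain, and they are too large to be checked for faulty records. The first problem is commonly handled by subsampling and the second by changing the likelihood.

The bootstrap Metropolis–Hastings (BMH) algorithm of Liang, Kim and Song (2016) addresses the first problem. Its acceptance ratio uses the average log-likelihood of $k$ bootstrap samples of size $m$. On average, this is $m/n$ times the full log-likelihood, so the intended target is a tempered posterior. For a normal mean that target is $N(\bar X,I/m)$, and a single faulty record can put it anywhere.

In this paper we ask whether the algorithm shares this weakness: *what is the breakdown point of BMH?* Under the conditions of Section 3, it does not share it. However large an outlier is, it can only decide the iterations that draw it, and each such decision moves the chain by one step. The stationary distribution thus results from a vote among subsamples. We prove that a simple majority decides the vote, so that the critical number of outliers is asymptotically $n\log 2/(mk)$ (Theorems 1 and 2). We then show that this protection costs no first-order variance, even for $k=1$, and that it gives Gaussian tails on heavy-tailed data (Theorem 3). Finally, we give conditions under which BMH, run on corrupted data, recovers the posterior that the clean data would have given (Theorem 4).

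Earlier work on subsampled Metropolis–Hastings treats extreme observations as a source of error, because it measures accuracy against the posterior of the data as recorded; see Chen et al. (2014), Bardenet et al. (2017) and Zhang et al. (2020). Robustness has instead been obtained by design. Minsker et al. (2017) take a median of subset posteriors, and Bhatia et al. (2019) put a robust gradient estimator into a Langevin sampler. Minsker and Yao (2022) replace the log-likelihood by a median-of-means proxy. Their Bernstein–von Mises theorem assumes no outliers and more than two moments of the score. Theorem 4 allows outliers and, for symmetric errors, needs only two moments, although it requires a smoother and convex risk. Voting among subsamples is an old idea in estimation and optimization (Hodges and Lehmann, 1963; Serfling, 1984; Bernstein et al., 2019; Lecué et al., 2020). For a scalar mean, specially built estimators attain the optimal sub-Gaussian constant (Catoni, 2012; Lee and Valiant, 2022; Minsker, 2022). The last of these is the median of all subsample means, and it is the closest relative of the estimator studied here. The results below concern BMH with no modification, and we have not found an earlier breakdown point or influence function for such a sampler.

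Section 2 sets up the algorithm with corrupted data. Section 3 finds the breakdown threshold. Section 4 treats inference from the output, and Section 5 discusses the results. The longer proofs are in the Supplementary Material, which follows Section 5.

## 2 The BMH Algorithm with Corrupted Data

Let $X_1,\dots,X_n$ be i.i.d. from $P$, let $f(x|\theta)$, $\theta\in\mathbb R^d$, be a working model, and put $\ell(x,\theta)=-\log f(x|\theta)$. The model need not contain $P$. The prior is flat. Write
$$b=mk\le n,\qquad \rho=b/n,\qquad a(y)=\min\{1,e^{-y}\}.$$

**Algorithm 1** (Liang et al., 2016). From the state $\theta$:

1. Propose $\vartheta=\theta+Z/\sqrt m$, where $Z$ has a symmetric density $q$.
2. Draw $k$ independent samples of size $m$ from the data, either all with replacement or all without replacement.
3. Let $\Delta$ be $1/k$ times the sum of $\ell(x,\vartheta)-\ell(x,\theta)$ over the $b$ draws $x$.
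4. Move to $\vartheta$ with probability $a(\Delta)$, and otherwise stay.

Before the run, an adversary who has seen the data replaces $J$ observations by arbitrary values. An iteration draws a replaced observation with probability
$$p_J=1-(1-J/n)^{mk}\qquad\text{or}\qquad p_J=1-\left\{\binom{n-J}{m}\Big/\binom nm\right\}^k, \tag{1}$$
for sampling with and without replacement, respectively. In both cases $p_J\le J\rho$.

Three remarks fix the notation.

- **Local coordinates.** We use $u=\sqrt m(\theta-\theta_*)$, with $\theta_*$ defined in Section 3. Every kernel below has the form
$$K_\alpha\phi(u)=\phi(u)+\int q(z)\alpha(u,z)\{\phi(u+z)-\phi(u)\}\,dz$$
for an acceptance function $\alpha$ with values in $[0,1]$. We write $\alpha_0$ and $\alpha_J$ for the acceptance functions of BMH on the clean and corrupted data, averaged over Step 2. Then $|\alpha_J-\alpha_0|\le p_J$.

- **The two sampling schemes.** List the distinct indices drawn in Step 2, pad the list to length $b$ with random undrawn indices, and order it at random. By symmetry, the list $(I_1,\dots,I_b)$ is uniform and is independent of the exchangeable vector $w$ of multiplicities. We have $\sum w_i=b$. Counting coinciding pairs and triples of draws gives
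$$E(w_1-1)^2\le\rho,\qquad Ew_1^3\le 1+3\rho+\rho^2. \tag{2}$$
On clean data, $\Delta=F(u+z)-F(u)$, where
$$F(u)=\frac1k\sum_{i=1}^b w_i\,\ell(X_{I_i},\theta_*+u/\sqrt m).$$
Hence, for both schemes, $\alpha_0(u,z)$ is a $U$-statistic of degree $b$ with kernel in $[0,1]$.

- **$U$-statistics.** We use two classical facts. A $U$-statistic of degree $b$ satisfies the Hoeffding and Bernstein inequalities for a mean of $\lfloor n/b\rfloor$ independent copies of its kernel $h$ (Hoeffding, 1963, Section 5). Its difference from its Hájek projection has variance at most $(b/n)^2\operatorname{Var}(h)$, by the orthogonal decomposition that underlies the variance formula of Hoeffding (1948).

Constants $c,C>0$ may change from line to line. They may depend on the model, $P$, $q$ and $d$, but never on $n,m,k,J$ or the outliers. We write $\langle u\rangle=1+|u|$.

## 3 Breakdown of the BMH Algorithm

### 3.1 A Minority of Corrupted Iterations

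We assume the following conditions.

**(A)** The function $\ell(x,\cdot)$ is $C^2$, and $\|\nabla^2\ell(x,\theta)\|\le B(x)$ with $EB(X)^2<\infty$. At some point $\theta_*$, the score $s(X)=\nabla\ell(X,\theta_*)$ has mean zero and a finite nonsingular covariance $\Sigma$.

**(B)** The risk $L(\theta)=E\{\ell(X,\theta)-\ell(X,\theta_*)\}$ is convex, $H=\nabla^2L(\theta_*)$ is positive definite, and $L$ is either strongly convex or Lipschitz. With
$$R_x=\nabla\ell(x,\cdot)-s(x)-\nabla L,\qquad \|R\|_*=\sup_{\theta\ne\theta_*}\frac{|R(\theta)|}{|\nabla L(\theta)|},$$
the numbers $\epsilon_b=E\|b^{-1}\sum_{i\le b}R_{X_i}\|_*$ are finite and tend to zero.

**(C)** The density $q$ is symmetric, is bounded below near the origin, and satisfies $q(z)\le Ce^{-|z|^2/C}$.

Condition (C) covers Gaussian proposals. For (A) and (B), let $X=(T,Y)$ with $E|T|^4<\infty$ and $ETT^\top$ nonsingular.

Least squares, $\ell=(Y-T^\top\theta)^2/2$, is covered whenever its score has a finite nonsingular covariance, since $\|R_X\|_*=\|(TT^\top-H)H^{-1}\|$ and $R_X$ is linear in $TT^\top-H$. The location model $\ell=|x-\theta|^2/2$ is covered for every $P$ with a finite nonsingular covariance. Correctly specified logistic regression is also covered. There $L$ is Lipschitz, and $\epsilon_b\to0$ follows from the uniform law of large numbers for the Hessians on $|\theta-\theta_*|\le1$ and for the gradients, a VC class, elsewhere.

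Call $K_\alpha$ *stable with constant $C$* if it has a unique invariant distribution, this distribution has a density $\mu$, and for all $u$ and $i\ge0$,
$$\int q(z)\alpha(u,z)\,dz\ge \frac1C,\qquad \mu(u)\le Ce^{-|u|/C},\qquad |K_\alpha^i\phi(u)-\mu\phi|\le Ce^{C|u|-i/C}. \tag{3}$$
The last bound is required for every $\phi$ with $|\phi|\le e^{|\cdot|/C}$.

Put $U_m(u)=mL(\theta_*+u/\sqrt m)$. Call a $C^1$ function $F$ *$(A,\epsilon)$-regular* if
$$|\nabla F-\nabla U_m|\le A+\epsilon|\nabla U_m|\quad\text{everywhere}.$$
Its acceptance function is $\alpha_F(u,z)=a(F(u+z)-F(u))$. Lemma 1 says that a majority of regular iterations controls the chain, whatever the other iterations do.

**Lemma 1:** *Assume (A)–(C) and fix $\delta\in(0,1/2)$. There is an $\epsilon>0$ such that, for each $A$, there are $m_0$ and $C$ with the following property. Suppose that $m\ge m_0$ and that $\alpha$ is a mixture of acceptance functions which gives weight at least $1/2+\delta$ to functions $\alpha_F$ with $F$ $(A,\epsilon)$-regular. Then $K_\alpha$ is stable with constant $C$. If $L$ is quadratic, we may take $m_0=1$.*

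For a stable kernel $K=K_\alpha$, let $G\phi=\sum_{i\ge0}(K^i\phi-\mu\phi)$, and let $g$ be $G$ applied to the identity map. For functions $\beta(u,z)$, define
$$\Lambda\beta=\iint\mu(u)q(z)\beta(u,z)\{g(u+z)-g(u)\}\,dz\,du,\qquad \|\beta\|^2=\iint\beta^2\langle u\rangle^{-d-5}q(z)\,dz\,du .$$
Lemma 2 shows that $\Lambda$ is the derivative of the stationary mean with respect to $\alpha$. Its starting point is the standard perturbation identity for Markov chains (Schweitzer, 1968; see also Rudolf and Schweizer, 2018).

**Lemma 2:** *Assume (C). Let $K_\alpha$ be stable with constant $C_0$, and let $K_{\alpha'}$ have an invariant density $\mu'\le C_0e^{-|u|/C_0}$. Then $|\Lambda\beta|\le C\|\beta\|$ for all $\beta$, and for every $j\ge0$,*
$$\int\langle u\rangle^j|\mu'-\mu|\,du\le C_j\|\alpha'-\alpha\|, \tag{4}$$
$$\Big|\int u(\mu'-\mu)\,du-\Lambda(\alpha'-\alpha)\Big|\le C\|\alpha'-\alpha\|^2. \tag{5}$$
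*The constants depend only on $C_0,q,d$ and $j$.*

Let $\hat\pi_J$ be the stationary distribution of BMH on the corrupted data, and let $\hat\theta_J$ be its mean. They may be defined arbitrarily when they do not exist.

**Theorem 1:** *Assume (A)–(C) and fix $\delta\in(0,1/2)$. There are $m_0,\rho_0$ and $C$, depending on $\delta$, such that if $m\ge m_0$ and $\rho\le\rho_0$, the following holds with probability at least $1-e^{-1/(C\rho)}$. For every $J$ with $p_J\le1/2-\delta$ and every replacement of $J$ observations, the BMH kernel is stable with constant $C$. In particular,*
$$\hat\pi_J\big(\sqrt m\,|\theta-\theta_*|>r\big)\le Ce^{-r/C}\quad(r>0).$$
*Moreover,*
$$|\hat\theta_J-\hat\theta_0|\le \frac{Cp_J}{\sqrt m}\le \frac{CJk\sqrt m}{n}. \tag{6}$$

**Proof:** On clean data, put
$$\xi=\frac1{k\sqrt m}\sum_i w_is(X_{I_i}),\qquad \zeta=\Big\|\frac1b\sum_i w_iR_{X_{I_i}}\Big\|_* .$$
Differentiating $F$ gives
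$$|\nabla F-\xi-\nabla U_m|\le\zeta|\nabla U_m|, \tag{7}$$
so $F$ is $(|\xi|,\zeta)$-regular. By (2), $E|\xi|^2\le 2E|s|^2/k$ and $E\zeta\le\epsilon_b+\sqrt\rho\,\epsilon_1$.

Take $\epsilon$ from Lemma 1, applied with $\delta/2$. Choose $A$, $m_0$ and $\rho_0$ so that $P(|\xi|>A\text{ or }\zeta>\epsilon)\le\delta/4$. The conditional probability of this event given the data is a $U$-statistic with kernel in $[0,1]$. It therefore exceeds $\delta/2$ with probability at most $\exp(-\lfloor n/b\rfloor\delta^2/8)$.

Outside that event, for any permitted replacement, the iterations that are both uncorrupted and regular have weight at least $1-p_J-\delta/2\ge(1+\delta)/2$. Lemma 1 gives stability. Finally, (4) and $|\alpha_J-\alpha_0|\le p_J$ give (6). ∎

### 3.2 A Majority of Corrupted Iterations

For the converse, the model must admit gross errors.

**(D)** There are observations $x_j$, numbers $\lambda_j\to\infty$ and a unit vector $e$ such that $\nabla\ell(x_j,\theta)/\lambda_j\to-e$ uniformly on compact sets.

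This holds for least squares with $x_j=(e,j)$, and for the location model with $x_j=je$.

**Theorem 2:** *Assume (C) and (D), and that each $\ell(x,\cdot)$ is $C^1$. Fix any dataset and any $m,k,J$ with $p_J>1/2$. Replace $J$ observations by $x_j$, and let $(\theta_i)$ be the resulting chain. For every $R<\infty$,*
$$\lim_{j\to\infty}\ \sup_{\theta_0}\ \limsup_{N\to\infty}\frac1N\sum_{i<N}P(|\theta_i|\le R)=0 .$$
*The mass that any stationary distribution gives to $\{|\theta|\le R\}$ also tends to zero.*

**Proof:** Use the coordinates $u=\sqrt m\,\theta$. Put $p=p_J$ and $Y=e^\top Z$. Since $p>1/2$, we can choose $\eta>0$ such that
$$c_1=E\big[Y_+\{pe^{-\eta Y}-(1-p)e^{\eta Y}\}\big]>0 .$$
Let $\phi(y)=\int_0^ye^{-\eta|r|}dr$. For $r>0$,
$$\phi(y+r)-\phi(y)\ge re^{-\eta r}\phi'(y),\qquad \phi(y)-\phi(y-r)\le re^{\eta r}\phi'(y).$$

Fix $M$. On an iteration that draws $x_j$, the acceptance probability tends to $1\{e^\top z>0\}$ for each $z$ with $e^\top z\neq0$, uniformly in $|u|\le2M$. On any other iteration, the expected change in $\phi(e^\top u)$ is smallest if exactly the moves with $e^\top z<0$ are accepted. By the symmetry of $Y$, the overall expected change is at least $c_1\phi'(e^\top u)-o(1)$ on $|u|\le2M$, as $j\to\infty$.

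Let $\chi(u)=\min\{1,(2-|u|)_+\}$ and $\Phi(u)=\phi(e^\top u)\chi(u/M)$. Since $\phi$ is bounded and $\chi$ is Lipschitz, the corrupted kernel $K$ satisfies, for all $u$,
$$K\Phi(u)-\Phi(u)\ge c_1\chi(u/M)\phi'(e^\top u)-o(1)-\frac{E|Z|}{\eta M}.$$
Because $\Phi$ is bounded, the left side has long-run average zero along the chain, and it has mean zero under any stationary distribution. For $R'\le M$, the frequency of $\{|u|\le R'\}$ is therefore at most $c_1^{-1}e^{\eta R'}\{o(1)+E|Z|/(\eta M)\}$. Let $j\to\infty$ and then $M\to\infty$. ∎

When $m\to\infty$ and $\rho\to0$, (1) shows that $p_J$ crosses $1/2$ at $J\sim n\log2/(mk)$. Theorems 1 and 2 identify this as the breakdown threshold for least squares. In the location model no asymptotics are needed.

**Corollary 1:** *Let $\ell=|x-\theta|^2/2$ and assume (C). Fix any $d,n,m,k$ and any dataset. If $p_J<1/2$, the stationary distributions arising from all replacements of $J$ observations exist and have uniformly exponential tails. If $p_J>1/2$, the outliers can drive the chain out of any bounded set, in the sense of Theorem 2. Under sampling with replacement, the critical fraction is*
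$$J/n=1-2^{-1/(mk)}.$$

**Proof:** Apply Lemma 1 with $L=|\theta|^2/2$ and $\theta_*=0$. Every uncorrupted $F$ is $(\sqrt m\max_i|X_i|,0)$-regular, and these have weight $1-p_J$. The second claim is Theorem 2. ∎

This fraction is the breakdown point of the median of all means of $mk$ real observations (Serfling, 1984; Minsker, 2022). For BMH it is the same in every dimension and for every proposal satisfying (C).

## 4 Bayesian Inference

Throughout this section, (A)–(C) hold, $m\to\infty$ and $\rho\to0$ as $n\to\infty$. The sequence $k\ge1$ may be bounded or unbounded.

### 4.1 The Influence Function

Let $\alpha=E\alpha_0$ be the acceptance function averaged over the clean data. The proof of Theorem 1 shows that $K_\alpha$ is stable for large $n$, with a fixed constant. From now on, $\mu$ and $\Lambda$ refer to this kernel. Define the deterministic centre
$$\theta_\circ=\theta_*+m^{-1/2}\int u\,\mu(u)\,du .$$

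The statistic $\Lambda\alpha_0$ is a $U$-statistic of degree $b$. Its kernel is $h=E_w\Lambda(a(\Delta))$, where $E_w$ averages over the multiplicities, and $|h|\le C$. Put
$$\psi(x)=k\sqrt m\,\{E(h\mid X_1=x)-Eh\}.$$
The Hájek projection of $\Lambda(\alpha_0-\alpha)$ is then $\sqrt m\,n^{-1}\sum_i\psi(X_i)$. The function $\psi$ is bounded by $Ck\sqrt m$. Lemma 3 shows that it nevertheless converges to the influence function of the maximum likelihood estimator.

**Lemma 3:** *We have $E|h-Eh|^2\le C/k$ and $E|\psi(X)+H^{-1}s(X)|^2\to0$.*

**Lemma 4:** *We have $\theta_\circ-\theta_*=o(m^{-1/2})$. In addition:*

*(i) If $E|s|^3<\infty$ and $\nabla^2L$ is Lipschitz near $\theta_*$, then $\theta_\circ-\theta_*=O(1/m)$.*

*(ii) If the two random functions $v\mapsto\ell(X,\theta_*\pm v)-\ell(X,\theta_*)$ have the same law, then $\theta_\circ=\theta_*$.*

Case (ii) includes least squares with errors that are symmetric given the covariates.

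### 4.2 Estimation of the Parameter

Let $\Omega=H^{-1}\Sigma H^{-1}$, the asymptotic covariance of the maximum likelihood estimator on clean data.

**Theorem 3:** *Let $t=t_n\ge1$ and $J=J_n\ge0$ satisfy*
$$\frac{mk^2(t+J)^2}{nt}\to0. \tag{8}$$
*Fix a unit vector $v$ and $\varepsilon>0$. For large $n$, with probability at least $1-e^{-t}$, every replacement of at most $J$ observations gives*
$$v^\top(\hat\theta_J-\theta_\circ)\le\Big(\sqrt{2v^\top\Omega v}+\varepsilon\Big)\sqrt{t/n}. \tag{9}$$
*If (8) holds with $t=1$, then, uniformly over the replacements,*
$$\sqrt n(\hat\theta_J-\theta_\circ)=-H^{-1}\frac1{\sqrt n}\sum_{i=1}^ns(X_i)+o_P(1), \tag{10}$$
*where the $X_i$ are the clean observations.*

**Proof:** Condition (8) says that $\rho(t+J)=o(\sqrt{tm/n})$, and it implies $\rho(t+J)\to0$. On the event of Theorem 1 with $\delta=1/4$, (5) and (6) give
$$\big|\sqrt m(\hat\theta_J-\theta_\circ)-\Lambda(\alpha_0-\alpha)\big|\le C\big(\|\alpha_0-\alpha\|^2+J\rho\big). \tag{11}$$
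Apply Hoeffding's inequality at each $(u,z)$, and then Jensen's inequality for the finite measure that defines $\|\cdot\|$. This gives
$$E\exp\{\|\alpha_0-\alpha\|^2/(C\rho)\}\le2. \tag{12}$$
Hence, for each fixed $M$ and large $n$, (11) holds with right side $o(\sqrt{tm/n})$ outside an event of probability $3e^{-Mt}$.

Fix an integer $N\ge1$. Regard $v^\top\Lambda\alpha_0$ as a $U$-statistic of degree $Nb$, whose kernel is the $U$-statistic of $v^\top h$ on $Nb$ observations. This kernel is bounded by $C$. Splitting off its Hájek projection and using Lemma 3, we see that its variance is at most
$$\frac1{Nk}\Big\{v^\top\Omega v+o(1)+\frac CN\Big\}.$$
Put $t'=(1+1/N)t$. Bernstein's inequality with $\lfloor n/(Nb)\rfloor$ terms shows that, with probability at least $1-e^{-t'}$,
$$v^\top\Lambda(\alpha_0-\alpha)\le\sqrt{\frac{2t'm}{n}\Big\{v^\top\Omega v+\frac CN+o(1)\Big\}}+CN\rho t' .$$
The last term is $o(\sqrt{tm/n})$. Choose $N$ large in terms of $\varepsilon$. Then choose $M$ so that $e^{-t'}+3e^{-Mt}\le e^{-t}$ for all $t\ge1$. This proves (9).

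For (10), the right side of (11) is $O_P(\rho(1+J))$. The difference between $\Lambda(\alpha_0-\alpha)$ and its Hájek projection is $O_P(\rho)$. Both are $o_P(\sqrt{m/n})$, and Lemma 3 completes the proof. ∎

**Corollary 2:** *Fix $k$. Let $t\to\infty$, $t=o(n)$ and $J=O(t)$. There is a sequence $m$, depending on $P$, for which (9) holds with $\theta_*$ in place of $\theta_\circ$.*

**Proof:** For fixed $\eta>0$ and $m=\lceil\eta n/t\rceil$, Lemma 4 gives $\theta_\circ-\theta_*=o(\sqrt{t/n})$. Let $\eta\to0$ so slowly that this remains true and $m\to\infty$. Then (8) holds. ∎

The constant $\sqrt2$ is optimal as $t\to\infty$, even for a normal mean (Catoni, 2012). By contrast, in the location model the mean of the intended target is $\bar X$, whose deviation probabilities decay only polynomially when $P$ has polynomial tails.

### 4.3 Estimation of the Posterior Distribution

Liang et al. (2016) estimate the full posterior covariance by multiplying that of the BMH draws by $m/n$. Accordingly, let $\pi_J^\dagger$ be the law of
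$$\hat\theta_J+\sqrt{m/n}\,(\theta-\hat\theta_J),\qquad\theta\sim\hat\pi_J .$$
Let $\pi_n$ be the full posterior of the clean data.

**Theorem 4:** *Suppose that $k\to\infty$, $(J+1)k\sqrt{m/n}\to0$ and $\theta_\circ-\theta_*=o(n^{-1/2})$. Then, uniformly over replacements of at most $J$ observations,*
$$\|\pi_J^\dagger-\pi_n\|_{\rm TV}\to0\quad\text{in probability}.$$
*The condition on $\theta_\circ$ holds in case (ii) of Lemma 4. It also holds in case (i) if $m/\sqrt n\to\infty$.*

**Proof:** Since $k\to\infty$, (16) below shows that $\alpha$ converges pointwise to the Metropolis acceptance function for $N(0,H^{-1})$. By (12) and $p_J\to0$, $\alpha_J$ has the same limit in $\|\cdot\|$, in probability. By (4), the stationary law of $u$ tends to $N(0,H^{-1})$ in total variation, and its mean tends to zero. Put $\xi_n=n^{-1/2}\sum s(X_i)$. Together with (10), this shows that the law of $\sqrt n(\theta-\theta_*)$ under $\pi_J^\dagger$ approaches $N(-H^{-1}\xi_n,H^{-1})$ in total variation.

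The same is true under $\pi_n$. To see this, take (7) for the whole sample, with $m=n$, $k=1$ and unit weights. Integrate it along a ray and use (13) below, to get
$$|F(u)-F(0)-\xi_n^\top u-U_n(u)|\le C\zeta\,U_n(u),$$
where $\zeta\to0$ in probability. Now $\xi_n=O_P(1)$, $U_n(u)\to u^\top Hu/2$ and $U_n(u)\ge c|u|\min\{|u|,\sqrt n\}$. Dominated convergence applied to $e^{F(0)-F(u)}$ finishes the proof. ∎

In the symmetric case, Theorem 4 covers any $J=o(\sqrt n)$, by letting $m$ and $k$ grow slowly. No method can go beyond the order $\sqrt n$, since $J$ outliers force a worst-case error of order $J/n$ in the normal location model (Chen et al., 2018). For given $m$ and $k$, the next result shows that the bound (6), which is the source of our restriction on $J$, has the correct order.

**Proposition 1:** *In the location model, let $J\to\infty$ and $J\rho\to0$. There are $\eta,c>0$ such that, if $\eta k\sqrt m\,e$ is added to the first $J$ observations, where $|e|=1$, then*
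$$\liminf_{n\to\infty}P\big(|\hat\theta_J-\hat\theta_0|\ge cJk\sqrt m/n\big)>0 .$$

## 5 Discussion

The number $k$ of bootstrap samples was introduced to bring BMH close to its target. Our results show that it also sets the price of an outlier: the breakdown threshold is inversely proportional to $k$, and the worst displacement by a few outliers is proportional to $k$. The first-order variance of the stationary mean does not depend on $k$ at all. The protection can be modest. The forest cover analysis of Liang et al. (2016) has $n=435{,}759$ and $m=2{,}567$, for which $n\log2/(mk)$ is about 6 with $k=20$ and about 118 with $k=1$. These figures only indicate the scale, since that analysis uses a neural network and falls outside our conditions.

The stationary mean is computable at moderate cost. A sum along a stable chain is a martingale plus two values of $g$. From a start within $O(m^{-1/2})$ of $\theta_*$, the average of $N$ iterations therefore has mean squared error $O(1/(mN))$ about $\hat\theta_J$. Thus $N\gg n/m$ iterations make the Monte Carlo error negligible.

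Several questions remain. We have not treated the boundary case $p_J=1/2$, informative priors or growing dimension. The limits in Section 4 are for a fixed $P$, whereas the guarantee of Lee and Valiant (2022) for a scalar mean is uniform over distributions. Logistic regression does not satisfy (D), so for it we have only proved stability below the threshold. Finally, our argument uses a risk with a single basin, and we make no claim for multimodal posteriors.

## Supplementary Material

### S.1 Proof of Lemma 1

Write $r=|\theta-\theta_*|$. Put $\omega(r)=r$ if $L$ is strongly convex, and $\omega(r)=\min\{r,1\}$ otherwise. Convexity, the positivity of $H$ and the bounded Hessian give
$$L\asymp r\,\omega(r),\qquad|\nabla L|\asymp\omega(r). \tag{13}$$
Let $W=\sqrt L$ in the first case and $W=\sqrt L+L$ in the second, and put $W_m(u)=\sqrt m\,W(\theta_*+u/\sqrt m)$. By (13), for $u\ne0$,
$$W_m(u)\asymp|u|,\qquad|\nabla W_m(u)|\asymp1,\qquad\|\nabla^2W_m(u)\|\le C(m^{-1/2}+|u|^{-1}).$$
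Put $\Gamma=|\nabla U_m(u)|$, so that $c\min\{|u|,\sqrt m\}\le\Gamma\le C|u|$. The vectors $\nabla W_m(u)$ and $\nabla U_m(u)$ have a common direction $e$.

*Drift.* As in the analysis of random-walk Metropolis by Jarner and Hansen (2000), distant moves are accepted on approximately a half-space. For an $(A,\epsilon)$-regular $F$ with $\epsilon\le1$,
$$|F(u+z)-F(u)-\Gamma e^\top z|\le|z|(A+\epsilon\Gamma+C|z|). \tag{14}$$
If $|e^\top z|>2\epsilon|z|$ and $A+C|z|\le\epsilon\Gamma/2$, it follows that
$$|\alpha_F(u,z)-1\{e^\top z<0\}|\le e^{-\epsilon\Gamma|z|/2}.$$
Below, $o(1)$ is taken as $\min\{|u|,m\}\to\infty$, uniformly in $F$. We obtain
$$\int\langle z\rangle\,|\alpha_F(u,z)-1\{e^\top z<0\}|\,q(z)\,dz\le\Psi(\epsilon)+o(1),$$
where $\Psi(\epsilon)=\sup_{|e|=1}E[\langle Z\rangle1\{|e^\top Z|\le2\epsilon|Z|\}]$. By (C), $\Psi(\epsilon)\to0$ as $\epsilon\to0$.

Taylor's formula for $|z|\le|u|/2$, and the Lipschitz bound for larger $z$, give
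$$E\big|W_m(u+Z)-W_m(u)-\nabla W_m(u)^\top Z\big|=o(1).$$
Let $c_e=E(e^\top Z)_+=E(e^\top Z)_-$ and $c_0=\inf_ec_e>0$. A regular iteration has mean displacement at most $-c_e+\Psi(\epsilon)+o(1)$ in direction $e$. An arbitrary iteration has mean displacement at most $c_e$. Choose $\epsilon$ with $\Psi(\epsilon)\le\min\{\delta c_0,1/4\}$. For $K=K_\alpha$ we then have
$$KW_m-W_m\le|\nabla W_m|\{-2\delta c_e+\Psi(\epsilon)\}+o(1)\le-c\delta$$
whenever $|u|\ge R$ and $m\ge m_0$, for suitable $R$ and $m_0$. In the same region, the acceptance rate is at least $1/10$. Since $W_m$ is Lipschitz and $q$ has Gaussian tails, $V=e^{\eta W_m}$ satisfies $KV\le\lambda V+C$ for some $\eta>0$ and $\lambda<1$.

*Ergodicity.* By (14), $\alpha$ is bounded below on every bounded set of $(u,z)$. This gives the first bound in (3). Since $q$ is bounded below near zero, it also gives, for each ball, an $N$ and a probability measure that minorizes $K^N(u,\cdot)$ on that ball, up to a constant factor. All constants are uniform over the kernels considered.

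We now use Harris's theorem in the form of Hairer and Mattingly (2011). If $QV\le\lambda V+C'$ and $Q$ is minorized on $\{V\le R'\}$ for some $R'>2C'/(1-\lambda)$, then $Q$ has a unique invariant distribution. Moreover, $Q$ converges geometrically in the $V$-weighted total variation norm, with constants that depend only on those in the hypotheses. Take $Q=K^N$, for which $C'=C/(1-\lambda)$ works for all $N$. This gives the third bound in (3) and $\mu V\le C$.

Finally, write $\bar\alpha(u)=\int q(z)\alpha(u,z)dz$. Invariance means
$$\bar\alpha(u)\,\mu(du)=\Big\{\int q(u-v)\alpha(v,u-v)\,\mu(dv)\Big\}du. \tag{15}$$
Since $\bar\alpha\ge c$, $\mu V\le C$ and $q(u-v)\le Ce^{-\tau|u|+\tau|v|}$ for small $\tau>0$, the density bound follows. If $L$ is quadratic, $U_m$ and $W_m$ do not depend on $m$, so no lower bound on $m$ is needed. ∎

### S.2 Proof of Lemma 2

Put $\beta=\alpha'-\alpha$ and $\varrho=\mu'-\mu$, and suppose that $|\phi|\le\langle u\rangle^j$. The moments of $q$ give $|K_\alpha^i\phi(u)|\le C_j(\langle u\rangle+i)^j$. Use this bound for $i\le C\langle u\rangle$, and (3) for larger $i$, to get $|G\phi|\le C_j\langle u\rangle^{j+1}$. In particular $|g|\le C\langle u\rangle^2$, and Cauchy–Schwarz gives the bound on $\Lambda$.

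Since $(I-K_\alpha)G\phi=\phi-\mu\phi$, we have
$$\mu'\phi-\mu\phi=\mu'(K_{\alpha'}-K_\alpha)G\phi .$$
Cauchy–Schwarz and the exponential bound on $\mu'$ now give (4).

Take $\phi$ to be the identity map. The left side of (5) is then
$$\Big|\iint\varrho(u)q(z)\beta(u,z)\{g(u+z)-g(u)\}\,dz\,du\Big|\le C\|\beta\|\,\big\|\langle\cdot\rangle^j\varrho\big\|_{L^2},\qquad j=\frac{d+9}2 .$$
Subtracting the two versions of (15) gives
$$\bar\alpha(u)\varrho(u)=-\mu'(u)\!\int\! q(z)\beta(u,z)dz+\!\int\! q(z)\beta(u-z,z)\mu'(u-z)dz+\!\int\! q(z)\alpha(u-z,z)\varrho(u-z)dz .$$
Multiply by $\langle u\rangle^j$ and use $\langle u\rangle\le\langle z\rangle\langle u-z\rangle$. By Cauchy–Schwarz in $z$ and the bound on $\mu'$, the first two terms have $L^2$ norm at most $C\|\beta\|$. By Young's inequality, the third has norm at most $\|\langle\cdot\rangle^jq\|_{L^2}\|\langle\cdot\rangle^j\varrho\|_{L^1}$, which is at most $C\|\beta\|$ by (4). Since $\bar\alpha\ge1/C_0$, (5) follows. ∎

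### S.3 Proof of Lemma 3

Relabel the observations in one iteration as $X_1,\dots,X_b$, and put
$$D(x)=\sqrt m\,\{\ell(x,\theta_*+(u+z)/\sqrt m)-\ell(x,\theta_*+u/\sqrt m)\}.$$
Then
$$\Delta=\frac1{k\sqrt m}\sum_iw_iD(X_i),\qquad|D(x)-z^\top s(x)|\le\frac{B(x)|z|(|u|+|z|)}{\sqrt m}.$$
Consequently, by (2),
$$\Delta=z^\top\xi+U_m(u+z)-U_m(u)+\mathcal R,\qquad E\mathcal R^2\le C\langle u\rangle^2\langle z\rangle^4/b. \tag{16}$$
Thus $\operatorname{Var}(\Delta)\le C\langle u\rangle^2\langle z\rangle^4/k$. The function $a$ is 1-Lipschitz and $|\Lambda\beta|\le C\|\beta\|$, so $E|h-Eh|^2\le C/k$.

For the second claim, it suffices to consider subsequences along which $1/k\to\kappa\in[0,1]$. By (2), replacing the weights in $\xi$ by ones changes it by $o_P(1)$. The central limit theorem and (16) give
$$\Delta\Rightarrow\Delta_\infty=z^\top(Hu+\xi_\infty)+\tfrac12z^\top Hz,\qquad\xi_\infty\sim N(0,\kappa\Sigma). \tag{17}$$
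By Fubini's theorem, $P(\Delta_\infty=0)=0$ for almost every $(u,z)$. Put $\gamma(u,z)=Ea'(\Delta_\infty)$, and note that $a'$ is bounded by one and continuous away from zero.

*Response to one observation.* Let $\Delta^-$ be $\Delta$ without its first term. It is independent of $X_1$ and has the limit (17). We have $\psi(x)=\Lambda(\tilde\beta_x-E\tilde\beta_X)$, where
$$\tilde\beta_x=k\sqrt m\,\{E(a(\Delta)\mid X_1=x)-Ea(\Delta^-)\}=D(x)\,E\int_0^1w_1\,a'\Big(\Delta^-+\frac{r\,w_1D(x)}{k\sqrt m}\Big)dr .$$
Since $w_1\to1$ in $L^2$, $\tilde\beta_x\to\gamma\,z^\top s(x)$ almost everywhere. Also $|\tilde\beta_x|\le|D(x)|$. Dominated convergence gives $E\|\tilde\beta_X-\gamma\,z^\top s(X)\|^2\to0$. As $Es=0$, it remains to prove that
$$\Lambda(\gamma\,z^\top v)\to-H^{-1}v\quad\text{for every }v. \tag{18}$$

*Response to a translation.* Let $|v|\le1$. The kernel with acceptance function $\alpha(u+H^{-1}v,z)$ has the invariant density $\mu(\cdot+H^{-1}v)$. Its mean differs from that of $\mu$ by exactly $-H^{-1}v$. By (17),
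$$\alpha(u+H^{-1}v,z)-\alpha(u,z)\to\beta_v:=E\{a(\Delta_\infty+z^\top v)-a(\Delta_\infty)\}$$
pointwise and boundedly, and $|\beta_v|\le|z||v|$. Hence (5) gives
$$\limsup_{n\to\infty}|\Lambda\beta_v+H^{-1}v|\le C|v|^2. \tag{19}$$
By dominated convergence, $\|\beta_{rv}/r-\gamma\,z^\top v\|\to0$ as $r\downarrow0$. Apply (19) to $rv$, divide by $r$, and let $r\downarrow0$. This proves (18). ∎

### S.4 Proof of Lemma 4

Put $\check\alpha(u,z)=\alpha(-u,-z)$. Since $q$ is symmetric, $K_{\check\alpha}$ has the invariant density $\mu(-\,\cdot)$. By (4),
$$\sqrt m\,|\theta_\circ-\theta_*|\le C\|\check\alpha-\alpha\| .$$
The law of $\Delta_\infty$ is unchanged by $(u,z)\mapsto(-u,-z)$, so (17) gives $\|\check\alpha-\alpha\|\to0$. In case (ii), $\check\alpha=\alpha$.

In case (i), (16) and Taylor's formula give
$$\alpha(u,z)=Ea\big(z^\top\xi+z^\top Hu+\tfrac12z^\top Hz\big)+O\big(\langle u\rangle^2\langle z\rangle^3/\sqrt m\big).$$
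The same formula holds for $\check\alpha$, with $-\xi$ in place of $\xi$. For independent centred variables $Y_i$ with total variance $\sigma^2$, the 1-Wasserstein distance between their sum and $N(0,\sigma^2)$ is at most $\sum E|Y_i|^3/\sigma^2$ (Goldstein, 2010). Apply this conditionally on $w$, using $\sum w_i^2\ge b$, the nonsingularity of $\Sigma$, and (2). It shows that the laws of $z^\top\xi$ and $-z^\top\xi$ are within $C|z|/(k\sqrt m)$ of each other. Since $a$ is 1-Lipschitz, $\|\check\alpha-\alpha\|\le C/\sqrt m$. ∎

### S.5 Proof of Proposition 1

Pass to a subsequence along which (17) holds. Let $N$ count the draws among the first $J$ indices. The corruption changes $\Delta$ to $\Delta-\eta Ne^\top z$. Since $EN=J\rho$ and $EN(N-1)\le(J\rho)^2$, we have $P(N=1)\sim p_J\sim J\rho$.

Given $N=1$, the other draws come from $n-J$ indices, and two draws coincide with probability at most $1/(n-J)$. So (17) also holds conditionally. Therefore $E(\alpha_J-\alpha_0)/p_J\to\beta_{-\eta e}$ pointwise and boundedly.

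Put $S=e^\top\Lambda(\alpha_J-\alpha_0)/p_J$. Then $|S|\le C$. Since $H=I$, (19) gives $\liminf ES\ge\eta-C\eta^2\ge\eta/2$ for a small fixed $\eta$. Hence $\liminf P(S\ge\eta/4)>0$. Finally, (5) and (12) give
$$\sqrt m\,e^\top(\hat\theta_J-\hat\theta_0)=p_JS+O_P(\rho+p_J^2)=p_J\{S+o_P(1)\},$$
where the last step uses $J\to\infty$. This proves the claim. ∎
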